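# Rare traits can make Pitman–Yor latent class models consistent for the number of clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Dirichlet and Pitman–Yor mixtures with fixed hyperparameters are inconsistent for the number of components when applied to binary data on a fixed list of variables. We show that this conclusion can be reversed when the number of variables, or traits, is unknown. We study the binary latent class model of Ghilotti, Camerlenghi, Rigon and Guindani (2025), with a fixed $\mathrm{Beta}(a,b)$ law for the trait probabilities. The data are iid from a finite mixture of overlapping groups with possibly infinitely many traits. We assume an identifiability condition and a comparability condition, the latter being automatic for power-law frequencies. Let $\kappa_n$ be the expected number of traits seen in $n$ subjects. With at least two groups, the posterior number of clusters is consistent for all $a>0$ and $b\ge1$ if and only if
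$$\frac1{\log n}\sum_{m\le n}\frac{\kappa_n-\kappa_m}{m}\to\infty\qquad\text{and}\qquad\frac{\kappa_n\log n}{n}\to0 .$$
If, in addition, $\kappa_n$ grows at least logarithmically, we find the exact exponential rate of the posterior error. We also show that gamma hyperpriors on $a$ and $b$ bring the inconsistency back.

**Keywords:** Bayesian clustering, feature allocation models, number of components, Pitman–Yor process, posterior consistency.

## 1 Introduction

In a trait allocation, each subject displays finitely many traits out of a collection that is not known in advance (Griffiths and Ghahramani, 2011; Campbell et al., 2018). Species at sites, words in documents and variants in genomes are familiar instances, and in all of them new traits keep appearing as the sample grows. Ghilotti et al. (2025) proposed a model for clustering such data, which combines a Pitman–Yor partition of the subjects with a random number of traits. One of their main motivations is overclustering. They prove that, in each Gibbs update, the odds of opening a cluster are smaller than in the latent class model of Dunson and Xing (2009) fitted to the observed traits. This comparison leaves open whether the model finds the right number of clusters.

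The available theory suggests that it does not. Miller and Harrison (2014) proved that Pitman–Yor mixtures with fixed hyperparameters are inconsistent for the number of components for essentially every discrete kernel. Alamichel et al. (2024) extended this to further priors. For Dirichlet process location mixtures with a large enough concentration parameter, Ascolani (2026) showed that the posterior number of clusters grows like $\log n$.

Known remedies act on the partition prior. One may place a prior on a finite number of components (Miller and Harrison, 2018) or let the prior depend on $n$ (Ohn and Lin, 2023; Zeng et al., 2023). One may also randomize the concentration parameter, for which Ascolani et al. (2023) proved consistency for certain kernels, with one component or with completely separated components.

This paper shows that the model of Ghilotti et al. (2025) can be consistent with no change to the partition prior. The prior and the data-generating law are both fixed, and the groups overlap, so the partition itself cannot be recovered. For binary traits, under Assumptions (A1)–(A2) below and with at least two groups, we characterize the populations for which consistency holds under every $\mathrm{Beta}(a,b)$ law with $b\ge1$. The criterion involves only the trait accumulation curve. Its lower boundary lies at the scale $\log\log n$ and its upper boundary at $n/\log n$, so it admits both logarithmic and power-law growth. To our knowledge, this is the first consistency theorem for the number of clusters under a fixed Pitman–Yor prior and iid sampling from overlapping components.

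The mechanism is a form of the paradox of Lindley (1957), generated by the data: each newly discovered trait makes an additional cluster more expensive. Chandra et al. (2023) showed that, with $n$ fixed and the dimension diverging, effects of this kind can drive the posterior to a trivial partition. Here the dimension grows by itself, while each subject carries a bounded amount of information. Our proofs borrow the singleton move of Miller and Harrison (2014). They also follow Rousseau and Mengersen (2011) and Ascolani (2026) in comparing a sharp lower bound on the evidence with the prior mass of overfitted configurations. The new difficulty is that the dimension diverges, most parameters lie near the boundary, and the number of clusters is unrestricted.

Section 2 recalls the model. Section 3 states the characterization and the error rate. Section 4 treats hyperpriors and Gibbs sampling, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

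## 2 Background on latent class models with an unknown number of traits

We identify subject $i$ with the finite set $Z_i$ of traits that it displays. Write $\boldsymbol Z=(Z_1,\dots,Z_n)$, let $J=\bigcup_iZ_i$ be the set of observed traits, and let $K_n=k=|J|$. For a vector of probabilities $\theta$, put
$$p_\theta(x)=\prod_{j\in x}\theta_j\prod_{j\notin x}(1-\theta_j).$$

In the binary model of Ghilotti et al. (2025) there are $N$ traits. The subjects are divided into blocks $\boldsymbol C=\{B_1,\dots,B_t\}$ of sizes $n_1,\dots,n_t$, with Pitman–Yor probability
$$\frac{g_t}{(\gamma+1)_{n-1}}\prod_{h=1}^t(1-\sigma)_{n_h-1},\qquad g_t=\prod_{i=1}^{t-1}(\gamma+i\sigma).$$
Here $\sigma\in[0,1)$, $\gamma>-\sigma$, and $(x)_m$ is the ascending factorial. The case $\sigma=0$ is the Dirichlet process. Each block receives a vector $\theta_h$ with $N$ iid entries from $H=\mathrm{Beta}(a,b)$, and its members are iid from $p_{\theta_h}$. Traits displayed by nobody are not recorded.

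Let $m_{jh}$ count the members of $B_h$ that display trait $j$, and set $\mathrm{BB}(m,s)=(a)_m(b)_{s-m}/(a+b)_s$. By Theorem 1 of Ghilotti et al. (2025), the posterior of the partition is
$$\Pi(\boldsymbol C\mid\boldsymbol Z)\propto\Psi(p_{\boldsymbol C})\,g_t\prod_{h=1}^t\Big\{(1-\sigma)_{n_h-1}\prod_{j\in J}\mathrm{BB}(m_{jh},n_h)\Big\},\tag{1}$$
where $p_{\boldsymbol C}=\prod_h\mathrm{BB}(0,n_h)$ is the probability that a trait is unseen. We allow three specifications:

- $N\sim\mathrm{Poisson}(\lambda)$, for which $\Psi(p)=e^{\lambda p}$;
- the same with $\lambda\sim\mathrm{Gamma}(\alpha_\lambda,\beta_\lambda)$, for which $\Psi(p)=(1+\beta_\lambda-p)^{-\alpha_\lambda-k}$;
- the naïve choice $N=k$, for which $\Psi=1$.

Merging two blocks increases $p_{\boldsymbol C}$, which is the inequality behind Proposition 1 of that paper. Hence $p_{\boldsymbol C}\le\mathrm{BB}(0,n)=O(n^{-a})$ and, for a constant $C$,
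$$1\le\Psi(p_{\boldsymbol C})/\Psi(0)\le\exp\{C(k+1)n^{-a}\}.\tag{2}$$

We write $D_n$ for the number of blocks and $\mu=a/(a+b)$. Every result below holds for any fixed $(\sigma,\gamma)$ and each of the three specifications.

## 3 Consistency for the number of clusters

### 3.1 Data-generating mechanism

Suppose that $Z_1,Z_2,\dots$ are iid from
$$p_0=\sum_{q=1}^dw_q\,p_{\theta^0_q},\qquad w_q>0,\quad\theta^0_{jq}\in[0,1),\quad\sum_j\theta^0_{jq}<\infty .$$
The index $j$ ranges over a finite or countable set of traits with frequencies $f_j=\sum_qw_q\theta^0_{jq}>0$. All groups give positive probability to the empty set, so they overlap. We call the posterior *consistent* if $\Pi(D_n=d\mid\boldsymbol Z)\to1$ in probability.

Let $\kappa_n=\mathbb EK_n$ be the accumulation curve. Suppressing the dependence on $n$, define
$$\pi_j=\min(1,nf_j),\qquad\vartheta_{jq}=\theta^0_{jq}+\frac1n,\qquad\vartheta_j=f_j+\frac1n,\qquad R_j=\max_q\frac{\vartheta_j}{\vartheta_{jq}}.$$
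We make two assumptions.

**(A1)** There are disjoint finite sets of traits $A_1,A_2,A_3$ on each of which the marginal laws of the $d$ groups are linearly independent.

**(A2)** For some $\eta>0$, $\sum_j\pi_jR_j^\eta=O(\kappa_n)$.

Assumption (A1) is a standard identifiability condition for latent class models (Allman et al., 2009). It holds if every two groups differ in infinitely many traits. Indeed, choose distinct traits $j(q,r)$ at which groups $q$ and $r$ differ. Then $\prod_{r\ne q}\{\mathbb 1(j(q,r)\in x)-\theta^0_{j(q,r),r}\}$ has nonzero mean under group $q$ only.

Assumption (A2) bounds the imbalance between groups on average over the observed traits. It holds if the ratios $\theta^0_{jq}/\theta^0_{jr}$ are bounded, and Example 1 shows that it is often automatic.

### 3.2 Main results

Set $W_n=\sum_{m=1}^n(\kappa_n-\kappa_m)/m$ and consider the growth conditions
$$\textbf{(G1)}\quad W_n/\log n\to\infty,\qquad\qquad\textbf{(G2)}\quad\kappa_n\log n/n\to0 .$$

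**Theorem 1** (Characterization of consistency). *Assume (A1)–(A2), and let $(a,b)$ be fixed.*

*(i) If (G1) and (G2) hold, the posterior is consistent for every $a>0$ and $b\ge1$.*

*(ii) If (G1) fails, the posterior is inconsistent whenever $a/(a+b)$ is small enough.*

*(iii) If (G2) fails and $d\ge2$, the posterior is inconsistent for $b=1$ and all large $a$.*

*In particular, for $d\ge2$, consistency holds for all $a>0$ and $b\ge1$ if and only if (G1) and (G2) hold.*

The two conditions have a direct interpretation. A subject drawn from a fresh cluster displays each observed trait with probability $\mu$. Under (G1), the resulting pattern is far too improbable to occur among $n$ real subjects, so fresh clusters find no members. On the other hand, a large cluster costs at most of order $\kappa_n\log n$ in log marginal likelihood, while a real group brings a gain of order $n$. Condition (G2) ensures that the gain prevails.

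**Remark 1.** Condition (G1) holds whenever $\liminf\kappa_n/\log n>0$, by Lemma S1(b). It also forces $\kappa_n/\log\log n\to\infty$. To see this, put $h_n=\sum_{m\le n}1/m$ and $\bar\kappa_n=h_n^{-1}\sum_{m\le n}\kappa_m/m$. Then (G1) says that $\kappa_n-\bar\kappa_n\to\infty$, and $\bar\kappa_n-\bar\kappa_{n-1}=(\kappa_n-\bar\kappa_n)/(nh_{n-1})$.

**Theorem 2** (Exact error exponent). *Assume (A1), (A2), (G2) and $\liminf\kappa_n/\log n>0$. For fixed $a>0$ and $b\ge1$,*
$$\frac1{K_n}\log\Pi(D_n\ne d\mid\boldsymbol Z)\to-\log\Big(1+\frac ab\Big)\qquad\text{in probability.}$$

Thus, to first order, every discovered trait divides the posterior error by $1+a/b$. The exponent depends neither on the partition prior nor on the separation between the groups.

**Example 1** (Power laws). Let $f_j\asymp j^{-1/\alpha}$ with $\alpha\in(0,1)$, so that $\kappa_n\asymp n^\alpha$. Since $R_j\le1+nf_j$, (A2) holds for any $\eta<\alpha$, however the traits are shared among the groups. Under (A1) and $b\ge1$, the posterior error is $\exp(-\Theta(n^\alpha))$. This is so even if the groups differ in only finitely many traits.

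**Example 2** (Indian buffet growth). Let $\theta^0_{jq}=z_jS_{jq}$, where $z_1>z_2>\cdots$ are the jumps of a beta process and the scores $S_{jq}$ are iid beta variables independent of them. Then $R_j\le\max_qS_{jq}^{-1}$. The strong law and summation by parts give (A2) and $\kappa_n\asymp\log n$ almost surely. Assumption (A1) also holds almost surely, so Theorems 1(i) and 2 apply to almost every such population.

**Example 3** (The lower boundary). Let $f_j\asymp\exp(-e^{j^\beta})$ with $\beta>0$, and assume (A1) and bounded ratios between groups. Then $\kappa_n\sim(\log\log n)^{1/\beta}$. By Lemma S1(b), (G1) holds exactly when $\beta<1$. Hence $(\log\log n)^{1+\delta}$ observed traits can suffice, for any $\delta>0$.

## 4 Effect of hyperpriors and Gibbs sampling

In their application, Ghilotti et al. (2025) give $a$ and $b$ gamma hyperpriors. This changes the answer.

**Theorem 3** (Hyperpriors restore inconsistency). *Assume (A1), (A2), (G2), and that there are infinitely many traits. Let $b$ have a gamma prior, and let $a$ be fixed or have an independent gamma prior. Then there is $c>0$ such that $\Pi(D_n=d\mid\boldsymbol Z)\le1-c$ with probability tending to one.*

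The reason is that the posterior adjusts $b$ until a subject from a fresh cluster displays a bounded number of traits. The rare traits then no longer penalize new clusters. This is opposite to the effect of a hyperprior on the concentration parameter found by Ascolani et al. (2023).

With fixed hyperparameters, the penalty has a computational price.

**Proposition 1.** *Let $d\ge2$, let $(a,b)$ be fixed, and suppose $\kappa_n/\log^2n\to\infty$. With probability tending to one, the following holds for every partition with fewer than $d$ blocks. A single-subject Gibbs update of (1) increases the number of blocks with probability at most $(1+a/b)^{-K_n(1-o(1))}$.*

A sampler started with too few clusters therefore needs a time exponential in $K_n$ to reach $d$ clusters.

## 5 Discussion

With fixed beta hyperparameters and under (A1)–(A2), the continuing discovery of rare traits can remove the overclustering of Pitman–Yor latent class models. The correction for unseen traits is not what drives this limit, since the naïve specification satisfies the same theorems. The random $N$ is what makes the procedure the posterior of a single prior that does not depend on the data. For each fixed $N$ the obstruction of Miller and Harrison (2014) is present, but its strength is of order $(1-\mu)^N$ and the data force $N\ge K_n$.

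Our results concern binary traits and a fixed population that is exactly a finite mixture of product laws. The positive results require $b\ge1$, and the necessity in Theorem 1 refers to the whole family of beta laws, not to each one separately. Assumption (A2) can fail when $\kappa_n$ grows slowly and many traits are private to one group. That case and Poisson counts remain open.

---

# Supplementary Material

## Organization of the Supplementary Material

Section S1 collects auxiliary results. Section S2 proves Theorem 1(i) and the upper bound in Theorem 2. Section S3 proves the lower bound in Theorem 2 and the rest of Theorem 1. Section S4 proves the results of Section 4.

Unless stated otherwise there are infinitely many traits, so $\kappa=\kappa_n\to\infty$, and $n$ is large. We have $\kappa=o(n)$ and $\kappa\asymp\sum_j\pi_j$.

Fix a small $\iota>0$, and call an event *likely* if its probability is at least $1-\iota$ for large $n$. We intersect only a fixed number of likely events, and $\iota$ is arbitrary. Positive constants $c,C$ may change between lines. They depend on $p_0$, the prior and $\iota$, but not on $n$ or $J$. The norm $\|\cdot\|$ is the $\ell^1$ norm.

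Put $A=A_1\cup A_2\cup A_3$ and $\rho_j=\sqrt{n\vartheta_j}\ge1$. We often use
$$\vartheta_{jq}\le1-c,\qquad\vartheta_{jq}\le C\vartheta_j,\qquad\theta^0_{jq}\le C\pi_j\vartheta_{jq}.$$

## S1 Auxiliary results

### S1.1 The observed traits

**Lemma S1.** *(a) For $v_j\in[0,1]$, $\operatorname{Var}(\sum_{j\in J}v_j)\le C\,\mathbb E\sum_{j\in J}v_j$.*

*(b) The quantity $W_n'=\mathbb E\sum_{j\in J}\log(1/\vartheta_j)$ satisfies $W_n'\ge\kappa\log(\kappa/C)$ and $|W_n-W_n'|\le C\kappa$. In particular $W_n\sim W_n'$.*

*Proof.* (a) Let $Y_i$ be the sum of $v_j$ over traits displayed by subject $i$ alone. The Efron–Stein inequality bounds the variance by $\sum_i\mathbb EY_i^2\le\sum_i\mathbb E(Y_i|Z_i|)$. Now use $\mathbb E(|Z_i|\mid j\in Z_i)\le C$ and $\sum_iY_i\le\sum_{j\in J}v_j$.

(b) The first bound is Jensen's inequality, because $\sum_j\mathbb P(j\in J)\vartheta_j\le C$. Let $T$ be the first subject displaying $j$. This trait contributes $\mathbb E\{\mathbb 1(T\le n)\sum_{m<T}1/m\}$ to $W_n$. Given $T\le n$, the mean of $T$ is at most $2/\vartheta_j$ and its point masses are at most $C\vartheta_j$. Hence $\mathbb E(\log T\mid T\le n)=\log(1/\vartheta_j)+O(1)$. ∎

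Call $J$ *regular* if $A\subset J$, $\kappa/2\le k\le2\kappa$ and $\sum_{j\in J}R_j^\eta\le C\kappa$. This is likely, by Lemma S1(a) and (A2). For regular $J$,
$$\sum_{j\in J}\vartheta_j\le C,\qquad\prod_{j\in J}R_j\le e^{C\kappa},\qquad\max_{j\in J}R_j\le\kappa^C.$$

The next lemma lets us treat $J$ as fixed. For a finite set $J$, let $\tilde{\mathbb P}_J$ be the law of $n$ iid subsets of $J$ drawn from $\tilde p=\sum_qw_qp_{\vartheta_q}$, where $\vartheta_q=(\vartheta_{jq})_{j\in J}$. Write $\tilde p(\boldsymbol Z)=\prod_i\tilde p(Z_i)$.

**Lemma S2.** *Let $\mathcal E_J$ be events indexed by the finite sets of traits. The probability that $\boldsymbol Z\in\mathcal E_J$, with $J$ its observed set, is at most $e^{C\kappa}\sup_J\tilde{\mathbb P}_J(\mathcal E_J)$.*

*Proof.* Given the group labels, the columns of the data matrix are independent. Take a nonzero column $j$ and compare its probabilities under $\theta^0$ and $\vartheta$. Its ones contribute a ratio of at most $\max_q\theta^0_{jq}/\vartheta_{jq}\le C\pi_j$, and its zeros at most $(1+C/n)^n$. So a sample with observed set $J$ has probability at most $\tilde p(\boldsymbol Z)\prod_{j\in J}C\pi_j$. Finally, $\sum_J\prod_{j\in J}C\pi_j\le e^{C\kappa}$. ∎

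### S1.2 Evidence bounds

A *configuration* is a partition together with a vector $\theta_h\in(0,1)^J$ for each block. Give it the *prior weight*
$$\frac{g_t}{n!}\prod_h(1-\sigma)_{n_h-1}\,H^J(\mathrm d\theta_h).$$
The total prior weight is at most $n^C$. If the blocks are put in uniformly random order, the size vector $(n_1,\dots,n_t)$ has weight $(g_t/t!)\prod_h\chi(n_h)$, where
$$\chi(s)=(1-\sigma)_{s-1}/s!\asymp s^{-1-\sigma},\qquad\chi(s)\le1/s,\qquad g_t\le C^tt!.$$

Let $\mathcal M$ be the measure obtained by multiplying the prior weight by $\prod_h\prod_{i\in B_h}p_{\theta_h}(Z_i)$. The posterior of the configuration is proportional to $\Psi(p_{\boldsymbol C})\mathcal M$. Put
$$\mathcal V=n^{(d-1)/2-d(1+\sigma)}\prod_{j\in J}(\vartheta_j^a/\rho_j)^d,$$
so that $\log(1/\mathcal V)\le C\kappa\log n$ for regular $J$.

**Lemma S3.** *It is likely that $\mathcal M(D_n=d)\ge e^{-C\kappa}\,\mathcal V\,\tilde p(\boldsymbol Z)$.*

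*Proof.* By the Dirichlet integral, a partition with $d$ blocks has prior weight at least $cn^{d-1-d(1+\sigma)}\int\prod_q\xi_q^{n_q}\,\mathrm d\xi$, where $\xi$ ranges over the simplex. Restrict $(\xi,\theta)$ to the box
$$|\xi_q-w_q|\le n^{-1/2},\qquad\vartheta_{jq}\le\theta_{jq}\le\vartheta_{jq}+\sqrt{\vartheta_{jq}/n}.$$
Each interval for $\theta_{jq}$ has $H$-mass at least $cR_j^{-a}\vartheta_j^a/\rho_j$.

Let $\mathcal L$ be the average over the box of the joint likelihood ratio of data and labels, relative to $(w,\vartheta)$. Let $O$ be the event that all $d$ labels occur. For regular $J$,
$$\mathcal M(D_n=d)\ge e^{-C\kappa}\,\mathcal V\,\tilde p(\boldsymbol Z)\,\tilde{\mathbb E}_J(\mathcal L\mathbb 1_O\mid\boldsymbol Z).$$
On the box, the label and each Bernoulli coordinate have chi-square divergence at most $C/n$. Jensen's inequality gives $\tilde{\mathbb E}_J(1/\mathcal L)\le(1+C/n)^{n(k+1)}\le e^{C\kappa}$. Hence, for any $M$,
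$$\tilde{\mathbb P}_J(\mathcal L\mathbb 1_O\le e^{-M\kappa})\le e^{(C-M)\kappa}+Ce^{-cn}.$$
The conditional expectation is below $e^{-M\kappa}/2$ with at most twice this probability. Take $M$ large and apply Lemma S2. ∎

We use this bound in the testing argument of Schwartz (1965). Let $\mathbb Q$ be the law of the sample given a configuration. Let $\mathcal A$ be a condition on the configuration and the sample, possibly depending on $J$. Write $\mathcal I(\mathcal A)$ for the integral of $\mathbb Q(\mathcal A)$ against the prior weights. Then $\mathcal I(\mathcal A)=\tilde{\mathbb E}_J\{\mathcal M(\mathcal A)/\tilde p(\boldsymbol Z)\}$. By Markov's inequality and Lemmas S2–S3, it is likely that
$$\mathcal M(\mathcal A)\le e^{C\kappa}\,\frac{\mathcal I(\mathcal A)}{\mathcal V}\,\mathcal M(D_n=d),\tag{S1}$$
with $C$ independent of $\mathcal A$.

### S1.3 Three inequalities

Let $P_q$ be the true law of $Z_i\cap A$ in group $q$. Let $Q_h$ be the law of $x\cap A$ under $p_{\theta_h}$.

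**Lemma S4.** *For all $\xi\in[0,1]^d$ and $\theta_1,\dots,\theta_d\in[0,1]^A$, after relabelling,*
$$\sum_q|\xi_q-w_q|+\sum_q\sum_{j\in A}|\theta_{jq}-\theta^0_{jq}|\le C\Big\|\sum_q\xi_qQ_q-\sum_qw_qP_q\Big\|.$$

*Proof.* A sum of $d$ rank-one three-way arrays with linearly independent factors in each mode has no other decomposition into $d$ such terms (Kruskal, 1977). So the right side vanishes only at relabellings of the truth. By compactness, it suffices to show that the differential there is injective.

Write $P_q=P_q^1\otimes P_q^2\otimes P_q^3$, and suppose a directional derivative of the mixture vanishes. Contract modes 2 and 3 with the $q$th dual vectors of $(P^2_r)_r$ and $(P^3_r)_r$. This shows that $\dot P_q^1$ is proportional to $P_q^1$. It has total mass zero, so it vanishes. The same holds in the other modes, and then $\dot\xi=0$ by linear independence. ∎

**Lemma S5.** *Let finitely many $v_j\in[0,2]$ have sum $\bar v$. Let $\phi(\theta)$ be the $p_\theta$-probability that $\sum_{j\in x}v_j\le1$, and let the $\theta_j$ be iid from $H$. If $\bar v\ge C$, then $\mathbb E\phi^s\le(2s)^{-c\bar v}$ for all $s\ge1$. The constants depend only on $H$.*

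*Proof.* Choose $\tau>0$ with $H[\tau,1]\ge3/4$. First suppose only that $\bar v\ge32/\tau$, and order the $v_j$ decreasingly. Let $\ell$ be the largest $l$ such that fewer than half of $\theta_1,\dots,\theta_l$ are at least $\tau$, with $\ell=0$ if there is none. Hoeffding's inequality gives $\mathbb P(\ell=l)\le e^{-l/8}$.

The set $\{1,\dots,\ell\}\cup\{j:\theta_j\ge\tau\}$ contains at least half of every initial segment, so it carries weight at least $\bar v/2$. Given $x\supset\{1,\dots,\ell\}$, the sum $\sum_{j\in x}v_j$ thus has mean at least $16$ and variance at most twice its mean. Chebyshev's inequality gives $1-\phi\ge\frac12\prod_{j\le\ell}\theta_j$. By Cauchy–Schwarz, for small $\zeta\in(0,1)$,
$$\mathbb E(1-\phi)^{-\zeta}\le2\sum_{l\ge0}e^{-l/16}(\mathbb E\theta_1^{-2\zeta})^{l/2}\le C.$$
Now $\phi^s\le\{s(1-\phi)\}^{-\zeta}$, and Jensen's inequality gives $\mathbb E\phi\le1-c$. Therefore $\mathbb E\phi^s\le\min(1-c,Cs^{-\zeta})\le(2s)^{-c'}$.

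In general, form $\lfloor\bar v/(2+32/\tau)\rfloor$ disjoint groups of weight at least $32/\tau$. The function $\phi$ is at most the product of the corresponding functions of the groups, which are independent. ∎

**Lemma S6.** *Let $U$ be a sum of independent Bernoulli variables with coefficients in $[0,1]$, and let $V$ be a random variable with $|V|\le U$. With $\omega=1/400$,*
$$\mathbb E\exp\{2\omega(V-\mathbb EV)-U^2\}\le1.$$

*Proof.* Put $\nu=\mathbb EU$. If $\nu>4$, bound the exponent by $2\omega\nu+1-U$ and use $\mathbb Ee^{-U}\le e^{-\nu/2}$.

Suppose $\nu\le4$. Treating $U\le1$ and $U>1$ separately gives
$$e^{2\omega V-U^2}\le1+2\omega V+8\omega^2U^2-\tfrac14\min(U^2,1).$$
Expanding the cube gives $\mathbb EU^3\le(1+4\nu)\mathbb EU^2\le17\,\mathbb EU^2$. So at least half of $\mathbb EU^2$ comes from $\{U\le34\}$, and $\mathbb EU^2\le2312\,\mathbb E\min(U^2,1)$. Since $8\omega^2\cdot2312<1/4$, the right side of the display has mean at most $1+2\omega\mathbb EV\le e^{2\omega\mathbb EV}$. ∎

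## S2 Proof of consistency

Assume (A1), (A2), (G1), (G2) and $b\ge1$. We classify blocks as thin or thick according to their parameter. Thin parameters have very small prior mass, which excludes more than $d$ thin blocks. Thick blocks fit real subjects poorly, and we remove them by reallocating their members.

### S2.1 Thin and thick blocks

Let $\mathcal X$ be the family of finite sets $x$ with $\prod_{j\in x}\vartheta_j\ge e^{-C_0\kappa}/n$. It is closed under taking subsets. Since $p_0(x)\le\prod_{j\in x}C\pi_j\vartheta_j$, some $Z_i$ lies outside $\mathcal X$ with probability at most $e^{(C-C_0)\kappa}$. Fix $C_0$ so that this tends to zero.

Put $L=\kappa/\sqrt{\log\kappa}$. Call $x$ *short* if $|x|\le L$ and *long* otherwise. For $x\subset J$, the AM–GM inequality gives $\prod_{j\in x}\vartheta_j\le(C/|x|)^{|x|}$. Apply this to $x\setminus\{j\}$ and note that $L\log L/\kappa\to\infty$. For any fixed $M_1$ and large $n$, we obtain
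$$x\subset J\text{ long and }x\in\mathcal X\quad\Longrightarrow\quad n\ge n\vartheta_j\ge e^{M_1\kappa}\ \text{ for all }j\in x.\tag{S2}$$
Such sets are contained in the deterministic set $F=\{j:n\vartheta_j\ge e^{8\kappa}\}$, and they exist only if $n\ge e^{16\kappa}$.

Let $v_j=\log(1/\vartheta_j)/(\log n+C_0\kappa)\in[0,1]$, so that $x\in\mathcal X$ means $\sum_{j\in x}v_j\le1$. By (G1) and Lemma S1(b), $\mathbb E\sum_{j\in J}v_j\to\infty$. Define the deterministic integer $k'=\lfloor\mathbb E|J\setminus F|/2\rfloor$ if $\mathbb E|J\setminus F|\ge\sum_{j\in F}v_j$, and $k'=0$ otherwise. Then $k'+\sum_{j\in F}v_j\to\infty$.

A union bound shows that $F\subset J$ with probability tending to one. By Lemma S1(a), the same holds for $|J\setminus F|\ge k'$ and for $\sum_{j\in J}v_j$ being at least half its mean. We add these three properties to the definition of a regular set.

Let $F'$ consist of the first $k'$ elements of $J\setminus F$, and define
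$$\phi_1(\theta)=p_\theta(\mathcal X),\qquad\phi(\theta)=p_\theta\{x:x\cap F\in\mathcal X,\ x\cap F'=\emptyset\}.$$
Both functions are nonincreasing in each coordinate. Apply Lemma S5, giving weight 2 to the elements of $F'$ in the case of $\phi$. There is a deterministic sequence $r_n\to\infty$ such that
$$\int\phi_1^s\,\mathrm dH^J\le(2s)^{-r_n},\qquad\int\phi^s\,\mathrm dH^J\le(2s)^{-r_n},\qquad s\ge1.\tag{S3}$$

Fix $\varepsilon\in(0,1)$. Until the end of Section S2.2, the constants $c,C$ do not depend on $\varepsilon$. Call $\theta$, and a block carrying it, *thin* if
$$\sum_j\theta_j\le\varepsilon\kappa\qquad\text{or}\qquad\phi(\theta)\ge1-e^{-\varepsilon\kappa/8},$$
and *thick* otherwise. The set $\mathcal T$ of thin vectors is closed under decreasing coordinates.

Use $\int e^{-\theta/\varepsilon}H(\mathrm d\theta)\le C\varepsilon^a$, and (S3) with $s=\lceil e^{\varepsilon\kappa/8}\rceil$. This gives
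$$H^J(\mathcal T)\le e^\kappa(C\varepsilon^a)^k+Ce^{-r_n\varepsilon\kappa/8}.\tag{S4}$$
For any prescribed $M$, the right side is eventually below $e^{-M\kappa}$ if $\varepsilon$ is small enough.

Put $\delta_n=2e^{-\varepsilon\kappa/4}$. Summing the logarithmic series and using (S3), we also have
$$\sum_{s\ge1}\frac1s\int_{\{\phi<1-e^{-\varepsilon\kappa/8}\}}(\phi+\delta_n)^s\,\mathrm dH^J\le\sum_{s\ge1}\frac{(2s)^{-r_n}}s-\log(1-\delta_ne^{\varepsilon\kappa/8})\to0.\tag{S5}$$

### S2.2 There are exactly $d$ thin blocks

Let $\Lambda$ be either $\kappa$ or $\kappa\log n$. Introduce a dummy trait $0$ displayed by everyone, with $\theta_{0h}=\vartheta_{0q}=1$ and $\rho_0=\sqrt{n/\Lambda}\ge1$. For $j\in I=\{0\}\cup(J\setminus A)$, define measures on the subsets $y$ of $A$ by
$$T_j(y)=\#\{i:j\in Z_i,\ Z_i\cap A=y\},\qquad\tau_j=n\sum_qw_q\vartheta_{jq}P_q,\qquad Y_j=\sum_{h\text{ thin}}n_h\theta_{jh}Q_h.$$
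Put $\Delta_j=\|Y_j-\tau_j\|/\rho_j$ and $\Delta=\sum_{j\in I}\Delta_j$. Given $M$, call a configuration *good* if it has exactly $d$ thin blocks and $\Delta\le M\kappa$, with $\Lambda=\kappa$.

**Proposition S1.** *For every $M_0$ there are $\varepsilon$ and $M$ such that, likely, $\Pi(\text{not good}\mid\boldsymbol Z)\le e^{-M_0\kappa}$.*

*Proof.* **Step 1: a test.** Let $U(x)=1/\rho_0+\sum_{j\in x\setminus A}1/\rho_j$, where the sum is over real traits. Let $\mathcal S$ be the event that
$$\text{all }Z_i\in\mathcal X,\qquad\sum_{j\in I}\|T_j-\tau_j\|/\rho_j\le C\Lambda,\qquad\sum_iU(Z_i)^2\le C\Lambda.$$
This event is likely, by Markov's inequality and the following bounds. The term $j=0$ of the first sum has mean at most $C\sqrt\Lambda$. A term with $nf_j\ge1$ has bounded mean. If $nf_j<1$, then $\mathbb 1(j\in J)\|T_j-\tau_j\|\le3\|T_j\|$, which has mean $3\pi_j$. For the second sum, Cauchy–Schwarz and $nf_j/\rho_j^2\le\pi_j$ give
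$$n\,\mathbb EU(Z_1)^2\le2\Lambda+Cn\sum_j\frac{f_j}{\rho_j^2}+Cn\Big(\sum_j\frac{f_j}{\rho_j}\Big)^2\le C\Lambda.$$

Fix a regular $J$ and a configuration. Let $V(x)$ be obtained from $U(x)$ by multiplying each term $1/\rho_j$, including $j=0$, by the sign of $(\tau_j-Y_j)(x\cap A)$. Write $U_i,V_i$ for the values at $Z_i$. On $\mathcal S$,
$$\sum_{i\text{ thin}}(V_i-\mathbb E_{\mathbb Q}V_i)+\sum_{i\text{ thick}}V_i\ge\Delta-C\Lambda,$$
where a subject inherits the type of its block. Hence
$$\mathbb 1_{\mathcal S}\le e^{C\Lambda-\omega\Delta}\prod_{i\text{ thin}}\mathbb 1_{\mathcal X}(Z_i)\,e^{\omega(V_i-\mathbb E_{\mathbb Q}V_i)-U_i^2/2}\prod_{i\text{ thick}}\mathbb 1_{\mathcal X}(Z_i)\,e^{U_i}.$$

The factors are independent under $\mathbb Q$. By Cauchy–Schwarz and Lemma S6, a thin factor has mean at most $\phi_1(\theta_h)^{1/2}$. In a thick factor, short sets have probability at most $e^{L-\varepsilon\kappa/2}$ and $U\le1+L$. Long sets in $\mathcal X$ have total probability at most $\phi(\theta_h)$ and $U\le e^{-2\kappa}$, by (S2). So a thick factor has mean at most $\phi(\theta_h)+\delta_n$.

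By (S5), summing over the number, sizes and parameters of the thick blocks contributes a factor of at most 2. From now on $t$ denotes the number of thin blocks. For any condition $\mathcal A$ on the thin blocks,
$$\mathcal I(\mathcal A\cap\mathcal S)\le e^{C\Lambda}\max_{n'\le n}\sum_tC^t\sum_{n_1+\dots+n_t=n'}\int_{\mathcal A\cap\mathcal T^t}e^{-\omega\Delta}\prod_{h\le t}\chi(n_h)\phi_1(\theta_h)^{n_h/2}H^J(\mathrm d\theta_h).\tag{S6}$$

**Step 2: gross misfit.** Fix a small $c_0>0$. Take $\Lambda=\kappa\log n$ and $\mathcal A=\{\|Y_0-\tau_0\|>c_0n\}$, on which $\Delta\ge c_0\sqrt{n\Lambda}$. By (S3), the sum and integral for each thin block is $o(1)$. So (S6) is at most $\exp(C\Lambda-c\sqrt{n\Lambda})$. By (G2), $\Lambda=o(n)$. Since $\log(1/\mathcal V)\le C\Lambda$, the bound is eventually smaller than $e^{-M'\kappa}\mathcal V$ for every fixed $M'$.

Henceforth take $\Lambda=\kappa$ and suppose $\|Y_0-\tau_0\|\le c_0n$. By (A1), there are $\mathbb R^d$-valued functions $\alpha$ of $y\cap A_1$ and $\beta$ of $y\cap A_2$ whose means under $P_q$ are the $q$th unit vector. Let $\alpha_h,\beta_h$ be their means under $Q_h$, which are bounded. Then
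$$\int\alpha\beta^\top\mathrm dY_j=\sum_{h\le t}n_h\theta_{jh}\alpha_h\beta_h^\top,\qquad\int\alpha\beta^\top\mathrm d\tau_j=\operatorname{diag}(nw_q\vartheta_{jq}).\tag{S7}$$
For $j=0$ and small $c_0$, the first matrix has smallest singular value at least $cn$. Any $d-1$ of its summands have total rank below $d$. So $t\ge d$, and the $d$ largest thin blocks have sizes at least $cn/t$. At the cost of a factor $t^d$ in (S6), we take these to be blocks $1,\dots,d$.

**Step 3: anti-concentration.** Fix $j\in J\setminus A$, the sizes, and all coordinates except $\theta_{j\cdot}=(\theta_{jh})_{h\le t}$. We claim that, for every nonnegative and coordinatewise nonincreasing $G$,
$$\int e^{-\omega\Delta_j/3}\,G\,\mathrm dH^t\le C\Big(\frac{t^2R_j}{\rho_j}\Big)^d\int G\,\mathrm dH^t.\tag{S8}$$

Where $\|Y_j-\tau_j\|\ge c\rho_j^2/R_j$, the exponential is at most $C(R_j/\rho_j)^d$. Elsewhere, if $c$ is small, the first matrix in (S7) has determinant at least $c'(\rho_j^2/R_j)^d$ in absolute value. By the Cauchy–Binet formula, some $d$-element set $S$ of blocks then satisfies
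$$|\det(\alpha_h)_{h\in S}|\prod_{h\in S}n_h\theta_{jh}\ge c''\{\rho_j^2/(tR_j)\}^d.$$
Let $\Omega_S$ be the region where this holds.

In the integral over $\Omega_S$, substitute $\theta_{jh}=z_h\theta'_{jh}$ for $h\in S$, with a fixed $z\in[1,2]^S$. Since $b\ge1$, the transformed measure is at most $2^{ad}H^t(\mathrm d\theta')$. Also $G(\theta_{j\cdot})\le G(\theta'_{j\cdot})$.

Now average over $z$ with $\theta'$ fixed. The map $z\mapsto\int\alpha\,\mathrm dY_j$ is affine. If some $z$ leads into $\Omega_S$, its Jacobian is at least $2^{-d}c''\{\rho_j^2/(tR_j)\}^d$. Moreover $\Delta_j\ge c\|\int\alpha\,\mathrm d(Y_j-\tau_j)\|/\rho_j$. So the average of $\mathbb 1_{\Omega_S}e^{-\omega\Delta_j/3}$ is at most $C\rho_j^d$ divided by the Jacobian, which is at most $C(tR_j/\rho_j)^d$. Summing over $S$ proves (S8).

**Step 4: the volume.** Split $e^{-\omega\Delta}$ in (S6) into three equal factors. Bound the first by 1, or by $e^{-\omega M\kappa/3}$ when $\Delta>M\kappa$. In the second, use
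$$\Delta_j\ge\frac{\|Y_j\|}{\rho_j^2}-1\ge\frac c{t\vartheta_j}\sum_{h\le d}\theta_{jh}-1,\qquad j\in J\setminus A.$$
Now drop the condition $\mathcal A$, keeping the lower bounds on $n_1,\dots,n_d$. Also drop the factors $\mathbb 1_{\mathcal T}\phi_1^{n_h/2}$ for $h\le d$.

Apply (S8) to the third factor, successively for each $j\in J\setminus A$. This is allowed because the rest of the integrand is nonincreasing in $\theta_{j\cdot}$. Then integrate $\theta_{jh}$ for $h\le d$, using $\int e^{-c\theta/(t\vartheta_j)}H(\mathrm d\theta)\le C(t\vartheta_j)^a$. These operations produce a factor of at most
$$(Ct)^{C\kappa}\prod_{j\in J\setminus A}(\vartheta_j^a/\rho_j)^d.$$

The factor $e^{-\omega\Delta_0/3}$ is still available. Put $n_+=\sum_{h>d}n_h$. By Lemma S4, for one of the $d!$ labellings,
$$\Delta_0\ge\frac{c}{\sqrt n\,(1+n_+)}\sum_{h\le d}\Big(|n_h-nw_h|+n\sum_{j\in A}|\theta_{jh}-\theta^0_{jh}|\Big)-1.$$
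Summing over $n_1,\dots,n_d$ with a given total contributes $C\{\sqrt n(1+n_+)\}^{d-1}$. Integrating each $\theta_{jh}$ with $j\in A$ and $h\le d$ contributes at most $C(1+n_+)R_jn^{-1/2}$. Indeed, if $\theta^0_{jh}>0$ the beta density is bounded near it, and otherwise $R_j\ge nf_j$ makes the bound trivial. Note also that $\vartheta_j^a/\rho_j\asymp n^{-1/2}$ for $j\in A$, and that $\chi(n_h)\le C(t/n)^{1+\sigma}$ for $h\le d$.

Finally, $1+n_+\le\prod_{h>d}(1+n_h)$. By Cauchy–Schwarz and (S3), each block $h>d$ contributes at most
$$\sum_s(1+s)^C\int_{\mathcal T}\phi_1^{s/2}\,\mathrm dH^J\le H^J(\mathcal T)^{1/2}$$
for large $n$. Since $t\le d\,e^{t-d}$, the contribution of $t$ thin blocks to (S6) is at most
$$e^{C\kappa}\big\{e^{C\kappa}H^J(\mathcal T)^{1/2}\big\}^{t-d}\,\mathcal V.$$
On $\{\Delta>M\kappa\}$ there is the additional factor $e^{-\omega M\kappa/3}$.

By (S4), a small $\varepsilon$ and a large $M$ make the total over configurations that are not good smaller than $e^{-M'\kappa}\mathcal V$, for any prescribed $M'$. Together with Step 2, (S1) and (2), this proves the proposition. ∎

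### S2.3 There are no thick blocks

Fix $M_0>1+2\log(1+a/b)$ and the corresponding $\varepsilon,M$. Constants may now depend on them.

**Step 1: the thin blocks are accurate.** In a good configuration $\|Y_0-\tau_0\|\le M\sqrt{n\kappa}$. By Lemma S4, after relabelling, $n_q/n$ and $(\theta_{jq})_{j\in A}$ are within $C\sqrt{\kappa/n}$ of their true values. In particular, the thick blocks have total size $o(n)$.

The matrix with columns $n_q\alpha_q/n$ is then $\operatorname{diag}(w)+O(\sqrt{\kappa/n})$. Inverting it in $\int\alpha\,\mathrm dY_j=\sum_qn_q\theta_{jq}\alpha_q$ gives, for all $j\in J$,
$$|\theta_{jq}-\vartheta_{jq}|\le C\rho_j\Delta_j'/n,\qquad\Delta_j'=\Delta_j+\sqrt{\kappa\vartheta_j},\qquad\sum_{j\in J}\Delta_j'\le C\kappa,\tag{S9}$$
where we set $\Delta_j=0$ for $j\in A$. Consequently $\sum_j|\theta_{jq}-\vartheta_{jq}|\le C\kappa/\sqrt n$.

Let $\mathcal U$ be the condition that each of the $d$ largest blocks satisfies
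$$\sum_j(n\theta_{jh})^{-a/2}\le C\kappa,\qquad\max_j\theta_{jh}\le1-n^{-3}.$$
Given the partition and the data, $\theta_{jh}$ is stochastically between $\mathrm{Beta}(a,b+n)$ and $\mathrm{Beta}(a+n,1)$. So, for $C$ large, $\mathcal U$ has conditional probability at least $1/2$.

**Step 2: predictive probabilities.** For a good configuration in $\mathcal U$, put $\hat P(x)=\sum_{q\le d}(n_q-\sigma)p_{\theta_q}(x)$. We bound $\hat P$ from below, uniformly over such configurations.

If $\theta_{jq}<\vartheta_{jq}/2$, then (S9) gives $n\vartheta_{jq}\le CR_j\Delta_j'^2$. Therefore, in all cases,
$$\vartheta_{jq}/\theta_{jq}\le2+CR_j\Delta_j'^2/(n\theta_{jq}).$$
With $\zeta=\min(\eta,1/2,a/2)/3$, the AM–GM inequality yields $\sum_j(\vartheta_{jq}/\theta_{jq})^\zeta\le C\kappa$. A second application shows that, for short $x$,
$$\prod_{j\in x}\vartheta_{jq}/\theta_{jq}\le(C\kappa/L)^{L/\zeta}=e^{o(\kappa)}.$$
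Also, (S9) and $\mathcal U$ give $-\sum_j\log(1-\theta_{jq})\le C+C\kappa\log n/\sqrt n=o(\kappa)$. Hence, with a deterministic $o(\kappa)$,
$$\hat P(x)\ge P_*(x):=ne^{-o(\kappa)}\sum_qw_q\prod_{j\in x}\vartheta_{jq},\qquad x\text{ short}.$$
Since $\theta^0_{jq}\le C\pi_j\vartheta_{jq}$,
$$\mathbb E\sum_{i:Z_i\text{ short}}\frac1{P_*(Z_i)}\le e^{o(\kappa)}\sum_{|x|\le L}\prod_{j\in x}C\pi_j\le e^{o(\kappa)}(C\kappa/L)^L=e^{o(\kappa)}.\tag{S10}$$
So the sum itself is likely to be at most $e^{o(\kappa)}$.

For long $x\in\mathcal X$ with $x\subset J$, we have $x\subset F$ and $n\ge e^{16\kappa}$. By (S9), $|\theta_{jq}/\vartheta_{jq}-1|\le\kappa^Ce^{-4\kappa}$ for $j\in F$. The quantities $\sum_{j\in F}|\theta_{jq}-\theta^0_{jq}|$, $\sum_{j\in J\setminus F}\theta_{jq}$ and $|(n_q-\sigma)/n-w_q|$ are all at most $e^{-2\kappa}$. Writing $p_{0,F}$ for the true law of $Z_i\cap F$, we obtain
$$\hat P(x)\ge P_*(x):=n\,p_{0,F}(x)/(1+e^{-\kappa}).$$

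**Step 3: reallocation.** Consider a good configuration in $\mathcal U$ with $u\ge1$ thick blocks, whose union is $B$. Distribute the members of $B$ among the $d$ thin blocks in all possible ways, keeping $\theta_1,\dots,\theta_d$. Since $(1-\sigma)_{n_q+l-1}\ge(1-\sigma)_{n_q-1}(n_q-\sigma)^l$, these members contribute a factor of at least $\prod_{i\in B}\hat P(Z_i)$ in total.

The factor $\Psi$ does not decrease. Indeed, $\mathrm{BB}(0,s)=\prod_{l<s}(b+l)/(a+b+l)$ has increasing factors, and $|B|\le\min_qn_q$. For a given $B$, the resulting partition determines both the thin blocks and the allocation.

Put $y_i(\theta)=p_\theta(Z_i)/P_*(Z_i)$ and
$$\Xi=\sum_{\emptyset\ne B'\subset\{1,\dots,n\}}(|B'|-1)!\int_{\mathcal T^c}\prod_{i\in B'}y_i(\theta)\,H^J(\mathrm d\theta).$$
The posterior mass of the configurations under consideration is then at most $(g_{d+u}/g_d)\,\Xi^u/u!\le(C\Xi)^u$. Since $\mathcal U$ has conditional probability at least $1/2$, it is likely that
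$$\Pi(D_n\ne d\mid\boldsymbol Z)\le3e^{-M_0\kappa}+2\sum_{u\ge1}(C\Xi)^u.\tag{S11}$$

**Step 4: conclusion.** For thick $\theta$ and short $x$, $p_\theta(x)\le e^{L-\varepsilon\kappa}$. By (S10), it is likely that the subjects with short sets satisfy $\sum y_i(\theta)\le e^{-\varepsilon\kappa/4}$ for all thick $\theta$. For subjects with long sets, $y_i\le y_i'$, where
$$y_i'=(1+e^{-\kappa})\,\mathbb 1(Z_i\cap F\in\mathcal X)\,\frac{p_{\theta_F}(Z_i\cap F)}{n\,p_{0,F}(Z_i\cap F)}\prod_{j\in F'}(1-\theta_j).$$
Hence it is likely that $\Xi$ is at most
$$\Xi'=\sum_{s\ge1}(s-1)!\sum_{l=0}^s\frac{e^{-(s-l)\varepsilon\kappa/4}}{(s-l)!}\int_{\{\phi<1-e^{-\varepsilon\kappa/8}\}}\sum_{|B'|=l}\prod_{i\in B'}y_i'\,\mathrm dH^J.$$

This integral involves only $|F|+k'$ coordinates, a deterministic number, so it does not depend on the identity of $F'$. For fixed values of these coordinates, the $y_i'$ are iid under the true law, with mean at most $(1+e^{-\kappa})\phi/n$. By the binomial theorem, $\mathbb E\Xi'$ is bounded by the left side of (S5), and so tends to zero. With (S11), this proves Theorem 1(i). ∎

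If $\liminf\kappa_n/\log n>0$, then by (S2) all subjects have short sets. In that case, likely,
$$\Xi\le\int_{\mathcal T^c}\sum_s\frac{(\sum_iy_i)^s}s\,\mathrm dH^J\le2\sum_i\frac{\mu^{|Z_i|}(1-\mu)^{k-|Z_i|}}{P_*(Z_i)}\le(1-\mu)^ke^{o(\kappa)}.$$
By (S11) and the choice of $M_0$, this is the upper bound in Theorem 2.

## S3 Proofs of the converse results of Section 3

### S3.1 Lower bound in Theorem 2

This argument also applies with finitely many traits. With probability tending to one, at least $cn$ subjects have $Z_i=\emptyset$. Following Miller and Harrison (2014), detach one of them from a block of size at least two and make it a singleton.

Predictive probabilities are at most one. So this move multiplies the weight (1) of a $d$-block partition, apart from $\Psi$, by at least $c(1-\mu)^k/n$. Each resulting partition arises at most $d(d+1)$ times. By (2),
$$\Pi(D_n=d+1\mid\boldsymbol Z)\ge c(1-\mu)^ke^{-C(k+1)n^{-a}}\,\Pi(D_n=d\mid\boldsymbol Z).\tag{S12}$$
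Together with Theorem 1(i), this completes the proof of Theorem 2. ∎

### S3.2 Proof of Theorem 1(ii)

With finitely many traits, (S12) gives inconsistency. Otherwise, pass to a subsequence with $W_n'\le C_1\log n$, where $C_1$ depends only on $p_0$. Lemma S1(b) gives $\kappa=o(\log n)$, so the ratio in (2) is bounded.

With probability at least $3/4$, $\sum_{j\in J}\log(1/\vartheta_j)\le4C_1\log n$. Suppose $\mu\le1/(16C_1)$. Put $\bar p(x)=\mu^{|x|}(1-\mu)^{k-|x|}$ and
$$\mathcal G=\Big\{x\subset J:\prod_{j\in x}\vartheta_j\ge n^{-1/2}\Big\}.$$
Markov's inequality gives $\bar p(\mathcal G)\ge1/2$.

Let $J$ be regular in the sense of Section S1.1. For $x\in\mathcal G$ and $j\in x$, we have $\theta^0_{j1}\ge\vartheta_j/(2R_j)$. Thus $p_0(x)\ge e^{-C\kappa}n^{-1/2}\ge n^{-2/3}$. With probability tending to one, every set with $p_0(x)\ge n^{-2/3}$ occurs between $np_0(x)/2$ and $2np_0(x)$ times.

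Call a configuration *fair* if $\sum_hn_hp_{\theta_h}(x)\le8np_0(x)$ for all $x\in\mathcal G$. Under any other configuration, the preceding event has $\mathbb Q$-probability at most $e^{-cn^{1/3}}$, by the Chernoff bound. By (S1), it is likely that fair configurations carry at least half of $\mathcal M(D_n=d)$.

Fix $i$ with $Z_i=x\in\mathcal G$, and a $d$-block configuration of the other subjects. Adding $i$ as a singleton multiplies the weight by $(\gamma+d\sigma)\bar p(x)$. The fair ways of adding $i$ to an existing block multiply it by at most $8np_0(x)$ in total. Therefore
$$\mathcal M(D_n=d+1,\ \{i\}\in\boldsymbol C)\ge\frac{c\,\bar p(x)}{np_0(x)}\,\mathcal M(D_n=d,\ \text{fair},\ \{i\}\notin\boldsymbol C).$$
Sum over $i$, noting that a partition with $t$ blocks has at most $t$ singletons. This gives $\mathcal M(D_n=d+1)\ge c\,\bar p(\mathcal G)\,\mathcal M(D_n=d)$. For small $\iota$, this holds with probability at least $1/2$ along the subsequence, so the posterior is inconsistent. ∎

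### S3.3 Proof of Theorem 1(iii)

Pass to a subsequence with $\kappa\log n\ge c_1n$. With probability tending to one, $k\ge c_1n/(2\log n)$ and $\sum_ie^{|Z_i|}\le Cn$. By Jensen's inequality, any $s$ subjects then have $\sum|Z_i|\le s\log(Cn/s)$.

In a $d$-block partition, merge a smallest block, of size $s$, with a largest other block, of size $s'\ge n/d$. Consider a trait with counts $m,m'$ in these blocks, and put $\Phi(s)=(a+1)_s/s!$. Since $b=1$ and $(a)_m(a)_{m'}\le(a)_{m+m'}$,
$$\frac{\mathrm{BB}(m,s)\,\mathrm{BB}(m',s')}{\mathrm{BB}(m+m',s+s')}\le\frac{\binom{s+s'}s}{\binom{s+s'-m-m'}{s-m}}\cdot\frac{\Phi(s+s')}{\Phi(s)\Phi(s')}.$$

The first factor is always at most $(en/s)^s$. If $m'\le s'/2$, writing it with falling factorials bounds it by $(en/s)^m(1+2s/s')^{m'}$. Only boundedly many traits have $m'>s'/2$. So the product of the first factors over $J$ is at most $\exp\{C_2s\log^2(en/s)\}$, where $C_2$ depends only on $p_0$.

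The second factor is at most $e^{as/s'}/\Phi(s)$, and $\Phi(s)\ge\max(1+a,c\,s^a)$. We distinguish two cases.

- If $s\le\sqrt n$, the full likelihood ratio is at most $\exp(C\sqrt n\log^2n-ck)$.
- If $s>\sqrt n$, it is at most $e^{2C_2n}n^{-ak/4}\le\exp(2C_2n-ac_1n/8)$.

For $a>16C_2/c_1$, both bounds are at most $e^{-cn/\log n}$.

For a given merged partition, the prior ratios of all its splits sum to at most
$$C\max_{l\le n}\sum_{s\le l/2}\frac{\chi(s)\chi(l-s)}{\chi(l)}\le C\log n.$$
Merging does not decrease $\Psi$. Hence $\Pi(D_n=d\mid\boldsymbol Z)/\Pi(D_n=d-1\mid\boldsymbol Z)\to0$ in probability along the subsequence. ∎

## S4 Proofs of Section 4

### S4.1 Proof of Theorem 3

Configurations now include $(a,b)$. The proof of Lemma S3 remains valid with $\mathcal V$ replaced by $e^{-C\kappa\log n}$, which is $e^{-o(n)}$ by (G2). Also $\Psi(1)/\Psi(0)\le e^{C\kappa}$. By (S1), any condition with $\mathcal I(\mathcal A)\le e^{-cn}$ has vanishing posterior probability given $D_n=d$. This applies to $\{a+b>n\}$.

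Let $w_*=\min_qw_q$. Enlarge $A_1$ so that $A$ contains every trait with $f_j\ge w_*/8$, and fix a small $\delta>0$. Consider the event that the empirical law of $Z_i\cap A$ is within $\delta$ of the truth, every trait outside $A$ occurs at most $nw_*/4$ times, and $\sum_i|Z_i|\le Cn$. By Chebyshev's inequality and $\sum_jf_j<\infty$, its probability tends to one.

Call a $d$-block partition *balanced* if $n_h-m_{jh}\ge c_2n$ for all $j,h$, with $c_2$ small. Under any $d$-block configuration, the $\mathbb Q$-probability that the above event occurs and the partition is unbalanced is at most $Ce^{-cn}$. If $\sum_hn_hQ_h/n$ is farther than $2\delta$ from the truth, this is Hoeffding's inequality. Otherwise, Lemma S4 places the proportions and the parameters on $A$ within $C\delta$ of the truth, and Hoeffding's inequality applies to the counts $m_{jh}$ with $j\in A$. So, given $D_n=d$, the posterior concentrates on balanced partitions.

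Now keep $N$ as a parameter, with $m_{jh}=0$ for unseen traits. Given $N$, $a$ and a balanced partition, the density of $b$ is proportional to $b^{\alpha_b-1}e^{-\beta_bb+\ell(b)}$. Here $(\alpha_b,\beta_b)$ are the parameters of its prior and $\ell(b)=\sum_{j\le N}\sum_h\log\mathrm{BB}(m_{jh},n_h)$. Differentiating gives
$$\ell'(b)\ge N\sum_{0\le l<c_2n}\frac a{(b+l)(a+b+l)}-\frac{\sum_i|Z_i|}{c_2n}.$$
For $b\le1$ keep the term $l=0$, and for $b>1$ compare the sum with an integral. In both cases,
$$\frac b{1+b}\,\ell'(b)\ge cN\mu\,\mathbb 1(a+b\le n)-C.$$
Integration by parts shows that the conditional mean of the left side is
$$\mathbb E\Big\{\frac{\beta_bb}{1+b}-\frac{\alpha_b-1}{1+b}-\frac1{(1+b)^2}\Big\}\le\beta_b+1.$$

Hence $N\mu\le C$ with posterior probability at least $1/3$, given $D_n=d$. Since $N\ge k\to\infty$, we have $(1-\mu)^N\ge c$ on this event. Apply the move of Section S3.1 with $(N,a,b)$ held fixed, so that $(1-\mu)^N$ replaces $(1-\mu)^k$ and $\Psi$ is absent. It gives $\Pi(D_n=d+1\mid\boldsymbol Z)\ge c\,\Pi(D_n=d\mid\boldsymbol Z)$. This last constant does not depend on $\iota$, which proves the theorem. ∎

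### S4.2 Proof of Proposition 1

With probability tending to one, $\kappa/2\le k\le n$ and $\sum_ie^{|Z_i|}\le Cn$. In particular $\max_i|Z_i|\le C\log n$. Remove subject $i$ from a partition with fewer than $d$ blocks. The largest remaining block has size $s\ge(n-1)/d$.

Its predictive trait probabilities $(a+m_j)/(a+b+s)$ have bounded sum over $j\in J$, and all lie in $[c/n,1-c/n]$. So its predictive probability of $Z_i$ is at least $e^{-C\log^2n}$. A new block gives $Z_i$ probability at most $(1-\mu)^{k-C\log n}$, and opening it does not increase $\Psi$ relative to joining the largest block. The probability of opening a new block is therefore at most $(1-\mu)^ke^{C\log^2n}$. Since $\log^2n=o(k)$, the claim follows. ∎
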